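# Distributed Actor-Critic Learning When Agents Communicate Where They Meet

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus-based off-policy Actor-Critic learning is analyzed in the case when the row-stochastic consensus matrix depends on the current states of the agents, as it does for vehicles that communicate at intersections. The limit ordinary differential equation (ODE) is derived. Each temporal difference enters it multiplied by the influence of the state just reached. If every agent communicates in only one state, the ODE is shown to be an exact gradient system, whatever the protocol. With two such states, agents that have a common task, exact Critics and tabular policies can converge to a suboptimal policy. The worst-case loss is determined up to absolute constants. For link asymmetry $\nu$ and horizon $H$, it is $\min\{1,\nu H^{3/2}\}$ in general, and $\min\{1,\nu H^{1/2}+\nu^2H^{3/2}\}$ under a common behavior policy. A constant Critic is more robust than the exact one. A local buffering rule is proved to remove the bias exactly, without acknowledgments or knowledge of the network.**

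## I. Introduction

Consensus schemes allow reinforcement learning (RL) agents to improve a common policy while keeping their trajectories private. A recent example is the multi-task algorithm of Stanković, Beko, Stanković and Johansson [1]. Each agent runs the off-policy *Actor-Critic* (AC) recursion of Maei [2], and the shared policy parameters are mixed by random row-stochastic matrices. Such matrices are convenient because a sender does not need to know who hears it. In the small step size limit, the network ascends a weighted sum of the local criteria.

The algorithm is motivated in [1] by vehicles communicating at a shared intersection. Its analysis assumes that the consensus matrices are *independent of the agents' trajectories* [1, (A9)]. For vehicles with short-range radios, however, the trajectories determine who can talk to whom. We therefore ask: *what does the network learn when the agents communicate where they meet?*

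### A. Main Contributions

Theorem 1 gives the limit ODE without the independence assumption. The constant weight of each agent becomes an *influence function* on its state space.

Theorem 2 shows that this function is constant if the agent communicates in a single state. One intersection is therefore harmless. The theorem also gives a remedy for arbitrary networks: each agent stores its increments and releases them only in one fixed state.

Theorems 3 and 4 determine the cost of omitting the remedy. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and let $\nu$ be the link asymmetry defined in (15). For a common task and tabular policies, the largest normalized loss of a limit policy is as follows.

| Critic | Common behavior policy | Arbitrary behavior policies |
|---|---|---|
| Exact | $\Theta(\min\{1,\nu H^{1/2}+\nu^2H^{3/2}\})$ | $\Theta(\min\{1,\nu H^{3/2}\})$ |
| Constant | at most $2\nu$ | at most $2\nu H$ |

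Two agents and two intersections attain both lower bounds. The critical asymmetry is thus $(1-\gamma)^{3/4}$ when the agents explore alike. It falls to $(1-\gamma)^{3/2}$ when their explorations are complementary, which is one of the uses proposed in [1].

### B. Related Work

The analysis of distributed stochastic approximation through limits of matrix products goes back to [3], [4], and we follow this approach. The closest results are [1], [5], [6]. They show that row-stochastic mixing reweights the agents, under independence conditions between the mixing and the data. A related conditional independence assumption is used for multi-agent AC in [7]. In our setting, individual transitions are reweighted, so that even agents with identical tasks can be misled.

Communication depending on the *iterates* is treated in [8] with doubly stochastic weights. Push-sum [9] avoids reweighting by conserving mass, which requires a sender to divide its message among known recipients.

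Several tools are borrowed. The geometric weights in Lemma 3 come from the theory of cut-balanced consensus [10], and related bounds on limit weights appear in [11]. The first estimate in the proof of Theorem 3 is the total variance argument of [12]. Updating a policy at returns to a fixed state is classical [13]; here it serves to separate the data from the communication. We know of no earlier version of the single-state result or of the loss laws.

### C. Illustrative Example

Two vehicles move between intersections $\mathsf I_1$ and $\mathsf I_2$. Each next position is an independent fair coin toss, whatever the action. The vehicles communicate when they are at the same intersection, and vehicle $i$ is the *louder* one at $\mathsf I_i$. This means that

$$a^{ji}=\frac{1+\vartheta}{4},\qquad a^{ij}=\frac{1-\vartheta}{4},\qquad 0<\vartheta<1, \tag{1}$$

where $a^{ji}$ is the weight that the other vehicle $j$ gives to the estimate of vehicle $i$. The consensus matrices are i.i.d., and their mean is doubly stochastic.

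One shared parameter sets the odds between two actions. The safe action pays $1/2+g$, with $g>0$. The risky action pays vehicle $i$ one unit if it arrives at $\mathsf I_i$, and zero otherwise. Both vehicles should choose the safe action.

However, each vehicle is heard better just after a lucky outcome. By (12) below, its influence is $1/2+\vartheta/8$ at $\mathsf I_i$ and $1/2-\vartheta/8$ at the other intersection. The limit ODE then values the risky action at $1/2+\vartheta/8$. If $g<\vartheta/8$, every solution converges to the policy that is worst for both vehicles.

### D. Paper Organization

Sections II and III define the model and the algorithm. Section IV derives the limit ODE and the conditions for exact gradients. Section V proves the upper and lower bounds on the loss, and Section VI concludes.

## II. Problem Formulation

### A. General Setting

Agent $i=1,\dots,N$ observes a Markov Decision Process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, kernel $P^i(s'|s,a)$ and rewards $r^i(s,a,s')\in[0,1]$. The discount factor is $\gamma\in(0,1)$. The agent acts by a fixed *behavior policy* $\pi^i_b$. It learns a *target policy* $\pi^i_{w^i}$, where $w^i=(\bar w^i,\tilde w^i)$ consists of shared and task-specific parameters.

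(A1) The $N$ state-action processes are independent, and $\pi_b^i(a|s)>0$. The state transition matrix $Q^i$ under $\pi^i_b$ is irreducible and aperiodic, with stationary distribution $p^i$.

(A2) The target probabilities are positive, and $\psi^i_w=\nabla_w\log\pi^i_w$ is bounded and has a bounded derivative.

We start the processes from their stationary distributions. Every other initial law has a bounded density with respect to this one, so Theorem 1 holds for it as well.

For a policy $\pi$ and any reward function $g(s,a,s')$, let $V^\pi[g]$ be the discounted value function. The corresponding advantage is

$$D^\pi[g](s,a)=E\{g(s,a,s')+\gamma V^\pi[g](s')\mid s,a\}-V^\pi[g](s). \tag{2}$$

The MDP will be clear from the context. We write $V^\pi=V^\pi[r^i]$ and $d^i_\pi=p^{iT}(I-\gamma P^{i,\pi})^{-1}$, where $P^{i,\pi}$ is the state transition matrix under $\pi$. The local criterion is $J^i(w)=p^{iT}V^{\pi^i_w}$.

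### B. State-Dependent Communication

Let $\mathbf s_t=(s^1_t,\dots,s^N_t)$. The agents communicate after completing a transition.

(A3) The consensus matrix is $A_t=[a_t^{ij}]=A(\mathbf s_{t+1},\zeta_t)$, where $\{\zeta_t\}$ is i.i.d. and independent of the MDPs. It is row-stochastic. Its diagonal entries and all its nonzero entries are at least $\varsigma>0$.

(A4) Let $\bar A(\mathbf s)=[\bar a^{ij}(\mathbf s)]=E\{A(\mathbf s,\zeta_0)\}$. The digraph of the pairs $(i,j)$ with $\bar a^{ij}(\mathbf s)>0$ for some $\mathbf s$ is strongly connected.

A state $s$ is *silent* for agent $i$ if $\bar a^{ij}(\mathbf s)=\bar a^{ji}(\mathbf s)=0$ whenever $s^i=s$ and $j\ne i$. The remaining states are its *communication states*.

## III. Algorithm

### A. Critic and Actor

As in [1, Theorem 3], we work at the slow time scale, with the Critic replaced by its equilibrium. For GTD(1), this is the $p^i$-weighted least squares projection $\hat V^i_w$ of $V^{\pi^i_w}$ onto a feature space containing the constants [2]. In particular, $p^{iT}\hat V^i_w=J^i(w)$, so our criterion is the one in [1]. We call the Critic *exact* if its features are tabular, and *constant* if its only feature is $1$.

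The temporal difference is

$$\delta^i_w(s,a,s')=r^i(s,a,s')+\gamma\hat V^i_w(s')-\hat V^i_w(s).$$

Let $\delta^i_t$, $\psi^i_t$ and $\rho^i_t=\pi^i_w/\pi^i_b$ be evaluated at $w^i_t$ and the current transition. Starting from zero traces, the Actor computes

$$f^i_t=1+\gamma\rho^i_{t-1}f^i_{t-1},\qquad \varepsilon^i_t=f^i_t\psi^i_t+\gamma\rho^i_{t-1}\varepsilon^i_{t-1},\qquad h^i_t=\rho^i_t\delta^i_t\varepsilon^i_t. \tag{3}$$

We split $h^i_t=(\bar h^i_t,\tilde h^i_t)$ in the same way as $w^i$.

### B. Consensus with Release Sets

Agent $i$ chooses a nonempty *release set* $\mathcal R^i\subseteq\mathcal S$. It holds the increment $\bar h^i_t$ until the time $\sigma^i(t)=\min\{k\ge t:s^i_{k+1}\in\mathcal R^i\}$. With step size $\beta$ and weights $c^i>0$, the iterates are

$$\bar w^i_{k+1}=\sum_j a^{ij}_k\Big(\bar w^j_k+\beta c^j\sum_{t:\,\sigma^j(t)=k}\bar h^j_t\Big),\qquad \tilde w^i_{k+1}=\tilde w^i_k+\beta\tilde h^i_k. \tag{4}$$

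The initial values are deterministic, with $\bar w^i_0=\bar w_0$ for all $i$. The choice $\mathcal R^i=\mathcal S$ gives the algorithm of [1]. Any other choice needs one accumulator per agent and no additional messages.

## IV. Convergence Analysis

### A. Influence Functions

Let $\mathcal F_t$ be generated by the states up to time $t$, together with the actions and the variables $\zeta_k$ before time $t$. Let $\mathcal F^i_t$ be generated by the corresponding states and actions of agent $i$ alone. Put $Y(n|t)=A_n\cdots A_t$.

*Lemma 1:* Under (A1), (A3) and (A4), $Y(n|t)\to\mathbf 1y_t^T$ almost surely as $n\to\infty$. Here $y_t$ is a probability vector, $y_t^T=y_{t+1}^TA_t$, and $E\{y^i_t|\mathcal F_{t+1}\}>0$. For some $C,c_1>0$,

$$E\{\|Y(n|t)-\mathbf 1y_t^T\|\mid\mathcal F_{t+1}\}\le Ce^{-c_1(n-t)}. \tag{5}$$

*Proof:* The joint state chain is irreducible. Hence there are $t_0$ and $p_0>0$ with the following property. From any joint state, with probability at least $p_0$, the next $t_0$ steps contain $N$ successive intervals in each of which every edge is active.

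The product over such a block has all entries at least $\varsigma^{t_0}$. It therefore multiplies the range of any column by at most $1-\varsigma^{t_0}$, and no stochastic matrix increases this range. This gives the limit and (5). If the first block after $t$ is of this kind, then $y^i_t\ge\varsigma^{t_0+1}$. The recursion follows from $Y(n|t)=Y(n|t+1)A_t$. ■

An increment $\bar h_t^i$ eventually enters all the estimates with the weight $x^i_t=y^i_{\sigma^i(t)}$. Define the *influence function*

$$v^i(s)=E\{y^i_t\mid s^i_{t+1}=s\}>0. \tag{6}$$

Let $u^i(s)$ be the expected value of $v^i$ at the first visit to $\mathcal R^i$ of the chain $Q^i$ started at $s$, time zero included. For the algorithm of [1], $u^i=v^i$.

The vector $y_t$ depends on the past states and actions only through $\mathbf s_{t+1}$. The other agents' states are stationary and independent of $\mathcal F^i_{t+1}$. Consequently,

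$$E\{y^i_t|\mathcal F^i_{t+1}\}=v^i(s^i_{t+1}),\qquad E\{x^i_t|\mathcal F^i_{t+1}\}=u^i(s^i_{t+1}). \tag{7}$$

The second identity follows from the first by summing over the events $\{\sigma^i(t)=k\}\in\mathcal F^i_{k+1}$.

### B. Limit ODE

For a function $u$ on $\mathcal S$, let $u\delta$ denote the reward function $u(s')\delta(s,a,s')$. With $\pi=\pi_w^i$, define

$$F^i[u](w)=\sum_{s,a}d^i_\pi(s)\,\nabla_w\pi^i_w(a|s)\,D^\pi[u\delta^i_w](s,a). \tag{8}$$

Let $\bar F^i[u]$ be its shared part. By (A2), this field is bounded and Lipschitz. Telescoping gives $V^\pi[\delta^i_w]=V^\pi-\hat V^i_w$, so that $D^\pi[\delta^i_w]=D^\pi[r^i]$. By the policy gradient theorem [14], $F^i[1]=\nabla J^i$ for every choice of Critic features.

*Theorem 1:* Let (A1)–(A4) hold, and let $w^i(\tau)=(\bar w(\tau),\tilde w^i(\tau))$ solve

$$\dot{\bar w}=\sum_ic^i\bar F^i[u^i](w^i),\qquad \dot{\tilde w}^i=\nabla_{\tilde w^i}J^i(w^i), \tag{9}$$

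with the initial values of (4). Then, for every $T$ and $i$,

$$\lim_{\beta\to0}\ \max_{n\le T/\beta}E\|w^i_n-w^i(\beta n)\|=0.$$

*Proof:* *1) Traces.* Unrolling (3) and omitting the agent index gives

$$h_t=\delta_t\sum_{n=0}^t\gamma^n\rho_{t-n}\cdots\rho_t\,(\psi_{t-n}+\dots+\psi_t). \tag{10}$$

The parameter $w_t$ is $\mathcal F_t$-measurable, so $E\{\rho_t|\mathcal F_t\}=1$. Each product of ratios in (10) therefore has mean one. Let $h^L_t$ retain the terms with $n\le L$. Since $\delta_t$ and $\psi_t$ are bounded,

$$E\|h_t\|\le C,\qquad E\|h_t-h_t^L\|\le\Delta_L:=C\sum_{n>L}(n+1)\gamma^n,$$

uniformly in $t$ and $\beta$.

*2) Disagreement.* Put

$$\hat w_n=\bar w_0+\beta\sum_jc^j\sum_{t<n}x^j_t\bar h^j_t.$$

The iterate $\bar w^i_n$ has the same form, with $x^j_t$ replaced by $Y^{ij}(n-1|\sigma^j(t))$ if $\sigma^j(t)<n$, and by zero otherwise.

Given $\mathcal F_{t+1}$, the delay $\sigma^j(t)-t$ has a uniformly geometric tail. By (5), the absolute difference of the two coefficients then has conditional mean at most $Ce^{-c_2(n-t)}$, for some $c_2>0$. As $h^j_t$ is $\mathcal F_{t+1}$-measurable, we obtain

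$$E\|\bar w^i_n-\hat w_n\|\le C\beta,\qquad E\|w^i_{n+1}-w^i_n\|\le C\beta. \tag{11}$$

*3) Frozen parameter.* Fix an agent and $t\ge L$. Let $\chi_t=(s_{t-L},a_{t-L},\dots,s_{t+1})$, which takes finitely many values. Let $\Phi(w,\chi_t)$ be $h^L_t$ with every parameter replaced by $w$. For deterministic $w$, (7) and importance sampling give

$$F^L(w):=E\{x_t\Phi(w,\chi_t)\}=\sum_{n=0}^L\gamma^nE_{p,\pi_w}\Big\{(u\delta_w)(s_n,a_n,s_{n+1})\sum_{k=0}^n\psi_w(s_k,a_k)\Big\}.$$

The full series is the gradient of $w'\mapsto p^TV^{\pi_{w'}}[u\delta_w]$ at $w'=w$, which equals (8). Hence $\|F^L-F[u]\|\le\Delta_L$ uniformly in $w$.

*4) Averaging.* For each value $\chi$, the sequence $x_t1\{\chi_t=\chi\}$ is bounded, stationary and ergodic. The function $\Phi$ is bounded for fixed $L$. Applying the mean ergodic theorem to the finitely many values of $\chi$, we get

$$E\sup_w\Big\|\frac1K\sum_{t=k}^{k+K-1}x_t\Phi(w,\chi_t)-F^L(w)\Big\|=:\Delta_{L,K}\longrightarrow0\quad(K\to\infty).$$

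By stationarity, $\Delta_{L,K}$ does not depend on $k\ge L$. The supremum allows us to substitute the random value $w_k$.

On this block, (11) and (A2) bound both $E\|h^L_t-\Phi(w_k,\chi_t)\|$ and $E\|F[u](w_t)-F[u](w_k)\|$ by $C_{L,K}\beta$. The first $L$ steps and the last incomplete block contribute at most $C(L+K)\beta$. Summing over the blocks, for $n\le T/\beta$,

$$E\Big\|\bar w^i_n-\bar w_0-\beta\sum_{t<n}\sum_jc^j\bar F^j[u^j](w^j_t)\Big\|\le C_T(\Delta_L+\Delta_{L,K}+C_{L,K}\beta).$$

The same estimate holds for $\tilde w^i_n$, with $x^i_t$ and $u^i$ replaced by $1$. Let $\beta\to0$, then $K\to\infty$, and then $L\to\infty$. The field in (9) is bounded and Lipschitz, so the discrete Gronwall inequality completes the proof. ■

*Remark 1:* If $A_t$ does not depend on the states, then $u^i\equiv E\{y^i_t\}$, and (9) is the gradient system of [1]. In that case the Critic features have no effect on the ODE. For nonconstant $u^i$, the Critic terms in $u^i\delta^i_w$ no longer telescope.

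### C. Exact Gradients

*Theorem 2:* Let (A1)–(A4) hold. The influence function satisfies

$$v^i(s)-(Q^iv^i)(s)=E\Big\{\sum_{j\ne i}\big(y^j_{t+1}a^{ji}_t-y^i_{t+1}a^{ij}_t\big)\,\Big|\,s^i_{t+1}=s\Big\}. \tag{12}$$

Moreover, $u^i$ is a positive constant $\lambda^i$ in each of the following cases:

a) agent $i$ has only one communication state;

b) $\mathcal R^i$ consists of one state;

c) every matrix $\bar A(\mathbf s)$ is column-stochastic.

If every agent is covered by one of these cases, then (9) becomes

$$\dot{\bar w}=\sum_ic^i\lambda^i\nabla_{\bar w}J^i,\qquad\dot{\tilde w}^i=\nabla_{\tilde w^i}J^i. \tag{13}$$

*Proof:* By Lemma 1, the sum in (12) equals $y^i_t-y^i_{t+1}$. Taking conditional expectations and using (7) gives (12).

In case a), $(I-Q^i)v^i$ vanishes at every silent state. Since $p^{iT}(I-Q^i)=0$, it vanishes at the remaining state too. By irreducibility, $v^i$ is constant, and so is $u^i$.

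In case b), $u^i\equiv v^i(o^i)$, where $\mathcal R^i=\{o^i\}$.

In case c), the conditional mean of $N^{-1}\mathbf 1^TY(n|t)$, given all the states, is $N^{-1}\mathbf 1^T$. Letting $n\to\infty$ gives $v^i\equiv1/N$.

Finally, $F^i[\lambda^i]=\lambda^i\nabla J^i$ by linearity. ■

*Remark 2:* Case c) is the familiar balance condition, imposed in every joint state. Cases a) and b) need no balance and allow one-way links. In case b), each agent chooses its release state without coordination. As in [1], the resulting weights $\lambda^i$ depend on the network.

## V. Policy Loss

### A. Equilibria

We now remove every conflict between the tasks and every approximation in the Actor.

(A5) All agents have the same MDP, all parameters are shared, and $\pi_w(a|s)\propto\exp w(s,a)$. The behavior policies may differ.

Then (9) reads

$$\dot w(s,a)=\pi(a|s)\Gamma^\pi(s,a),\qquad\Gamma^\pi(s,a)=\sum_ic^id^i_\pi(s)D^\pi[u^i\delta^i](s,a). \tag{14}$$

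The function $\Gamma^\pi$ is continuous on the compact set of all policies, and $\sum_a\pi(a|s)\Gamma^\pi(s,a)=0$. We call $\pi$ an *equilibrium* if $\Gamma^\pi\le0$. With $V^*$ the optimal value function, the normalized loss is

$$\mathcal L(\pi)=(1-\gamma)\max_s\,[V^*(s)-V^\pi(s)]\in[0,1].$$

*Lemma 2:* Along every solution of (14), $\liminf_{\tau\to\infty}\Gamma^{\pi(\tau)}(s,a)\le0$ for all $s,a$. In particular, if the policy converges, its limit is an equilibrium.

*Proof:* Fix $s$ and omit it from the notation. After a time shift, suppose that $\Gamma(a)\ge c_3>0$ for all $\tau\ge0$. Then $w_a$ increases, and $\dot w_a\ge c_3\pi_a$.

Choose $K$ such that $e^{-K}\sup|\Gamma|\le c_3/(2|\mathcal A|)$ and $w_b(0)\ge w_a(0)-K$ for all $b$. Whenever $w_b\le w_a(0)-K$, we have $\pi_b\le e^{-K}\pi_a$, and hence $\dot w_b\ge-\dot w_a/(2|\mathcal A|)$. Thus

$$w_b(\tau)\ge w_a(0)-K-\frac{w_a(\tau)-w_a(0)}{2|\mathcal A|}.$$

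Since $\sum_bw_b$ is constant, $w_a$ is bounded, and then so are all the $w_b$. It follows that $\pi_a$ stays away from zero. This forces $w_a\to\infty$, a contradiction. ■

*Corollary 1:* Under (A1)–(A5), if every agent is covered by Theorem 2, then $\mathcal L(\pi(\tau))\to0$ from every initial condition.

*Proof:* Now $\Gamma^\pi(s,a)$ equals $D^\pi[r](s,a)$ times a factor bounded below by a positive constant. Each derivative $\partial V^\pi(s_0)/\partial w(s,a)$ is a nonnegative multiple of $D^\pi[r](s,a)$. Hence $V^{\pi(\tau)}$ increases to a limit $V_\infty\le V^*$. By Lemma 2, all limiting advantages are nonpositive, which gives $V_\infty\ge V^*$. ■

Once (13) is known, this corollary is the continuous-time form of the tabular convergence theorem of [15].

### B. Upper Bounds

We measure the departure from reciprocal links as follows.

(A6) For some $\kappa\ge1$ and all $i,j,\mathbf s$, we have $\bar a^{ii}(\mathbf s)\ge1/2$ and $\bar a^{ij}(\mathbf s)\le\kappa\,\bar a^{ji}(\mathbf s)$.

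The *asymmetry* of the network is

$$\nu=\frac{\kappa^{N-1}-1}{\kappa^{N-1}+1}. \tag{15}$$

For two agents using (1), $\nu=\vartheta$.

*Lemma 3:* Under (A1), (A3), (A4) and (A6), there is a constant $\bar z>0$ such that $u^i=\bar z(1+\phi^i)$ and $|\phi^i|\le\nu$ for all $i$.

*Proof:* Let $z_k=\kappa^{k-1}/\sum_{l=1}^N\kappa^{l-1}$, and let $\mathcal P$ be the convex hull of the permutations of $z$. By Rado's theorem [16], $\mathcal P$ consists of the probability vectors $y$ satisfying $\sum_{i\in I}y^i\ge z_1+\dots+z_{|I|}$ for every set $I$. We show that each map $y^T\mapsto y^T\bar A(\mathbf s)$ preserves $\mathcal P$.

Fix $I$ and write $\sum_{i\in I}(y^T\bar A)^i=\sum_jy^jb_j$, where $b_j=\sum_{i\in I}\bar a^{ji}$. We have $b_j\ge1/2$ on $I$ and $b_j\le1/2$ outside $I$. The minimum over $\mathcal P$ is therefore attained at a permutation $y$ of $z$ whose $|I|$ smallest entries lie in $I$. At that point,

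$$\sum_jy^jb_j-\sum_{k\le|I|}z_k=\sum_{i\in I,\,j\notin I}(y^j\bar a^{ji}-y^i\bar a^{ij})\ge0,$$

because $y^j\ge\kappa y^i$ in every term. This proves the invariance.

The uniform vector belongs to $\mathcal P$. Hence so does $N^{-1}\mathbf 1^T\bar A(\mathbf s_{n+1})\cdots\bar A(\mathbf s_{t+1})$, the conditional mean of $N^{-1}\mathbf 1^TY(n|t)$ given the states. Passing to the limit shows that $v^i$ and $u^i$ take values in $[z_1,z_N]$. Take $\bar z=(z_1+z_N)/2$. ■

*Theorem 3:* Let (A1)–(A6) hold, and let $\pi$ be an equilibrium.

a) With exact Critics, $\mathcal L(\pi)\le3\nu H^{3/2}$.

b) With exact Critics and a common behavior policy, $\mathcal L(\pi)\le10\nu H^{1/2}+2\nu^2H^{3/2}$.

c) With constant Critics, $\mathcal L(\pi)\le2\nu H$. If the behavior policy is also common, then $\mathcal L(\pi)\le2\nu$.

*Proof:* Write $V=V^\pi$, and use a prime for evaluation at the next state. We have $D^\pi[u^i\delta^i]=\bar zD^\pi[r+\phi^i\delta^i]$. We shall use the convexity inequality

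$$(x+\gamma y)^2\le Hx^2+\gamma y^2. \tag{16}$$

a) Here $\delta^i=\delta=r+\gamma V'-V$ and $|\delta|\le H$. Under $\pi$, we have $E\{\delta|s\}=0$, so (16) gives

$$E\{\delta^2|s\}\le H+\gamma E\{V'^2|s\}-V(s)^2.$$

Discounted summation yields $\sum_k\gamma^kE\delta_k^2\le H^2$. By the Cauchy-Schwarz inequality, the function $B^i=V^\pi[\phi^i\delta]$ satisfies

$$|B^i|\le\nu H^{3/2}. \tag{17}$$

Thus $|D^\pi[\phi^i\delta]|\le\nu H+2\nu H^{3/2}\le3\nu H^{3/2}$.

At an equilibrium, for each $(s,a)$ some agent has $D^\pi[r+\phi^i\delta](s,a)\le0$. Hence $D^\pi[r]\le3\nu H^{3/2}$ everywhere. The difference $V^*-V$ is the expected discounted sum of $D^\pi[r]$ under an optimal policy, and a) follows.

b) We may assume that $\nu^2H^{3/2}\le1$, since the bound is trivial otherwise. All the $d^i_\pi$ coincide. Therefore $D^\pi[r+\phi\delta]\le0$, where $\phi=\sum_ic^i\phi^i/\sum_ic^i$. Put

$$B=V^\pi[\phi\delta],\qquad U=V+B,\qquad X=r+\gamma U'-U.$$

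The equilibrium condition is $E\{X+\phi(s')\delta\mid s,a\}\le0$. By (17), $|\delta|\le|X|+2\nu H^{3/2}$. Hence, for every $(s,a)$,

$$E\{X|s,a\}\le\nu E\{|X|\mid s,a\}+2\nu^2H^{3/2}. \tag{18}$$

We next bound the discounted sum of $X^2$ under an arbitrary policy. Since $|B|\le H$, the function $Z=2H-U$ takes values in $[0,3H]$. Also, $Z-X=2-r+\gamma Z'$. By (16),

$$X^2\le4H+\gamma Z'^2-Z^2+2ZX.$$

With expectations conditional on $(s,a)$, inequality (18) gives

$$2Z\,EX\le6\nu H\,E|X|+12H\le\tfrac12EX^2+18\nu^2H^2+12H\le\tfrac12EX^2+30H.$$

Discounted summation now yields $\sum_k\gamma^kEX_k^2\le68H^2$, and thus $\sum_k\gamma^kE|X_k|\le9H^{3/2}$. Under an optimal policy, (18) gives

$$V^*-U=\sum_k\gamma^kEX_k\le9\nu H^{3/2}+2\nu^2H^{5/2}.$$

Adding the bound (17) for $B$ and dividing by $H$ proves b).

c) Here $\delta^i=r-J^i/H\in[-1,1]$. Hence $|D^\pi[\phi^i\delta^i]|\le2\nu H$, and the first bound follows as in a). Under a common behavior policy, $\pi$ is optimal for the reward $r+\phi\delta$. This reward differs from $r$ by at most $\nu$, which gives the second bound. ■

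### C. Matching Lower Bounds

*Theorem 4:* There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$ and $\nu\in(0,1)$. For each of a) and b) below, there is a two-agent instance satisfying (A1)–(A6), with exact Critics, $\mathcal R^i=\mathcal S$, $c^i=1$, two communication states and asymmetry at most $\nu$. In this instance, the policy generated by (14) converges to a policy $\pi^0$ from a nonempty open set of initial conditions, and:

a) the agents communicate only when they are in the same state, and for $i=1,2$,

$$(1-\gamma)\,p^{iT}(V^*-V^{\pi^0})\ge c_0\min\{1,\nu H^{3/2}\};$$

b) the agents have a common behavior policy, and for $i=1,2$,

$$(1-\gamma)\,p^{iT}(V^*-V^{\pi^0})\ge c_0\min\{1,\nu H^{1/2}+\nu^2H^{3/2}\}.$$

The left-hand sides are at most $\mathcal L(\pi^0)$. Thus the loss is also visible in the agents' own criteria.

*Proof:* We construct one family of instances and select its parameters at the end. The states are two *intersections*, two *junctions* $\mathsf j_1,\mathsf j_2$, and two *rings*. The actions are *drive*, *switch*, *roam*$_1$ and *roam*$_2$. The policy $\pi^0$ always drives. Let

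$$0<\vartheta\le\min\{\nu,H^{-1/2}\},\qquad\alpha=\vartheta/8.$$

*1) The task.* Let $n=8\lceil\sqrt H\rceil$ and $\omega=2\pi/n$. Ring $l$ has states $(k,\xi)\in\mathbb Z_n\times\{\pm1\}$, recording a position and the last step. Driving acts as follows.

- At an intersection, it keeps the state and pays $1/32$.
- At $\mathsf j_l$, it leads to the state $(0,1)$ of ring $l$ and pays $1/2$.
- At position $k$ of ring $l$, it leads to $(k+\xi,\xi)$, with a new fair sign $\xi$. It pays $\frac12+\frac14\sin\omega k+G_l/(\gamma H)$, where $G_l$ is a parameter.

Switching at a junction leads to the other junction and pays $1/2+g$, with $0\le g\le1/2$. Elsewhere it acts like *roam*$_1$, defined in step 2.

Put $\Lambda=1/[4(1-\gamma\cos\omega)]$. The value of $\pi^0$ is $H/32$ at the intersections, $H/2+G_l$ at $\mathsf j_l$, and $H/2+\Lambda\sin\omega k+G_l/\gamma$ in ring $l$. A step $\xi$ from position $k$ has the temporal difference

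$$\delta=\gamma\Lambda\,\xi\sin\omega\cos\omega k.$$

All other driving transitions have $\delta=0$.

Label the ring states by $\ell_0(k+\xi,\xi)=\xi\cos\omega k$, and let $M=V^{\pi^0}[\ell_0\delta](\mathsf j_l)$. For the walk started at zero,

$$E\cos^2\omega k_t=\tfrac12\big(1+(\cos2\omega)^t\big)\ge\tfrac12.$$

Also, $H/8\le\Lambda\le H/4$ and $\frac14H^{-1/2}\le\sin\omega\le H^{-1/2}$. It follows that

$$M\ge H^{3/2}/256,\qquad0\le V^{\pi^0}[\ell_0\delta]\le\gamma H^{3/2}/4. \tag{19}$$

We shall choose $|G_l|\le\alpha M\le\gamma H/32$. All rewards then lie in $[0,1]$, and $V^{\pi^0}\ge7H/32$ outside the intersections.

*2) The network.* For each agent, designate one intersection as *loud* and the other as *soft*. The agents communicate only when one is at its loud intersection and the other is at its soft one. They then use (1), with $i$ the loud agent. At all other times $A_t=I$. Assumptions (A3), (A4) and (A6) hold, with asymmetry $\vartheta$.

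Agent $i$ has a label function $\ell^i$ with values in $[-1,1]$. It equals $1$ at the loud intersection, $-1$ at the soft one, and $m^i_l\ell_0$ in ring $l$, where $|m_l^i|\le1$. Its values at the junctions have mean zero under a distribution $\mu^i$ on the junctions.

Let $q=1/(100H)$. The action *roam*$_i$ pays zero and acts as follows.

- From an intersection, with probability $1-q$ it leads to a uniformly chosen intersection. Otherwise it leads to a junction drawn from $\mu^i$.
- From any other state $s$, with probability $1-q$ it keeps the state. Otherwise it leads to an intersection, choosing the loud one of agent $i$ with probability $(1+\ell^i(s))/2$.

Agent $i$ uses *roam*$_i$ with probability $1-\eta$, and a uniformly chosen action otherwise. For $\eta>0$, (A1) holds.

At $\eta=0$, the stationary distribution is still unique. It gives mass $1/4$ to each intersection and equals $\mu^i/2$ on the junctions. From any joint state, a contact occurs within two steps with a probability bounded below uniformly for small $\eta$. Thus (5) is uniform in $\eta$, and $E\{y_t|\mathbf s_{t+1}=\mathbf s\}$ is a uniform limit of polynomials in $\eta$. Consequently, $p^i$ and $v^i$ extend continuously to $\eta=0$, and (12) passes to the limit. We compute at $\eta=0$.

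When both agents are at intersections, the law of their future intersection visits is invariant under exchanging loud and soft. This exchange preserves the contact times and swaps the agents' roles at each contact. Hence $y_{t+1}$ has conditional mean $(1/2,1/2)$ at a contact. The sum in (12) then has conditional mean $\vartheta/4$ for the loud agent and $-\vartheta/4$ for the other.

The partner is in the required state with probability $1/4$. Also, $Q^i\ell^i$ vanishes at the intersections and equals $\ell^i$ elsewhere. Therefore

$$(I-Q^i)v^i=\frac{\vartheta}{16}(I-Q^i)\ell^i.$$

The same symmetry gives $p^{iT}v^i=1/2$, while $p^{iT}\ell^i=0$. Since there is only one recurrent class,

$$v^i=\tfrac12(1+\alpha\ell^i). \tag{20}$$

*3) The advantages at $\pi^0$.* Let $B^i=V^{\pi^0}[\alpha\ell^i\delta]$. This function vanishes at the intersections, equals $\alpha m^i_lM$ at $\mathsf j_l$, and satisfies $|B^i|\le H/32$ by (19). By (20),

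$$2D^{\pi^0}[v^i\delta](s,a)=E\{(1+\alpha\ell^i(s'))\delta+\gamma B^i(s')-B^i(s)\mid s,a\}, \tag{21}$$

where $7/8\le1+\alpha\ell^i\le9/8$.

For either roaming action, (21) is negative for both agents. Indeed, outside the intersections, staying gives $\delta\le-7/32$, and the $B^i$ terms contribute at most $1/32$. Leaving gives $\delta\le-6H/32$, and they contribute at most $H/32$. At an intersection, (21) is at most $-\frac7{256}(1-q)+2Hq<0$.

For switching from $\mathsf j_l$ to the other junction $\mathsf j_{l'}$, (21) equals

$$\big(1+\alpha\ell^i(\mathsf j_{l'})\big)(g+\gamma G_{l'}-G_l)+\alpha M(\gamma m^i_{l'}-m^i_l). \tag{22}$$

Switching forever shows that

$$V^*(\mathsf j_l)-V^{\pi^0}(\mathsf j_l)\ge gH-G_l. \tag{23}$$

*4) Choice of the parameters.*

*Case (1).* Give the agents different loud intersections, so that they communicate only when they are in the same state. Let $\mu^i$ be the point mass at $\mathsf j_i$, set the junction labels to zero, and take

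$$\vartheta=\min\{\nu,H^{-3/2}\},\qquad m^i_l=1\{i=l\},\qquad G_l=0,\qquad g=\alpha M/2.$$

The policy $\pi^0$ never enters a junction, so $d^i_{\pi^0}(\mathsf j_l)=p^i(\mathsf j_l)=\frac121\{i=l\}$. Only agent $l$ contributes to $\Gamma^{\pi^0}$ at $\mathsf j_l$. For that agent, (22) equals $g-\alpha M<0$.

By (23), the left-hand side in a) is at least $g/2$. By (19), this is at least an absolute constant times $\min\{1,\nu H^{3/2}\}$.

In the next two cases, the agents have the same loud intersection and the same labels, and $\mu^i$ is uniform. The two roaming actions coincide, so both agents can use the behavior policy of agent 1.

*Case (2).* Set the junction labels to zero, and take

$$\vartheta=\min\{\nu,H^{-1/2}\},\qquad m^i_l=1,\qquad G_l=-\alpha M/2,\qquad g=0.$$

Then (22) equals $-(1-\gamma)\alpha M/2<0$. The left-hand side in b) is at least $\alpha M/(4H)$, which is of order $\min\{1,\nu H^{1/2}\}$.

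*Case (3).* Let $m^i_1=\ell^i(\mathsf j_1)=1$ and $m^i_2=\ell^i(\mathsf j_2)=-1$. Take

$$\vartheta=\min\{\nu,H^{-3/4}\},\qquad G_2=-G_1=\alpha M,\qquad g=\alpha^2M.$$

At the two junctions, (22) equals $(1\mp\alpha)g-(1+\gamma)g$. Both values are negative because $\alpha<\gamma$. Averaging (23) over the junctions shows that the left-hand side in b) is at least $g/2$, which is of order $\min\{1,\nu^2H^{3/2}\}$.

In all three cases, $g\le1/2$ by (19). The larger of the losses in Cases (2) and (3) has the order required in b).

*5) Attraction.* In each case, $\Gamma^{\pi^0}(s,a)<0$ for every state and every action other than driving, provided that $\eta>0$ is small enough. Fix such an $\eta$, also small enough to retain half of the loss bound.

By continuity, there is a neighborhood of $\pi^0$ of the form $\max_{s,\,a\ne\text{drive}}\pi(a|s)/\pi(\text{drive}|s)<\eta_1$ on which all these values of $\Gamma^\pi$ are below a negative constant. There, (14) increases each driving logit. It decreases every other logit at a rate at least proportional to the probability of that action. The neighborhood is therefore invariant, and all the ratios decrease to zero. Hence $\pi(\tau)\to\pi^0$. ■

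*Remark 3:* The three cases explain the exponents. Temporal differences of size $\sqrt H$, correlated with the influence over $H$ steps, create a spurious value of size $\nu H^{3/2}$. In Case (2), this error is paid once. In Case (1), different agents judge successive decisions, so their errors do not telescope and the error is paid at every step. A common behavior policy restores the telescoping only to first order in $\nu$, and Case (3) exploits the remainder.

## VI. Conclusion

We have analyzed the distributed AC algorithm of [1] when communication depends on the agents' states. The results are:

- a limit ODE in which the temporal differences are weighted by influence functions;
- exact gradient dynamics when each agent has one communication state;
- a local release rule that gives exact gradient dynamics for every protocol satisfying (A3) and (A4);
- matching bounds on the loss, with critical asymmetries $(1-\gamma)^{3/4}$ and $(1-\gamma)^{3/2}$.

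The analysis keeps the Critic at its equilibrium, and the loss bounds concern limit policies. We do not claim that every solution of the biased ODE converges. Its possible oscillations, and the effect of the release rule on the asymptotic covariance, remain open.
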